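# A Row-Deletion Test for the Identifiability of Partially Known Noise Covariances in Generic Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear system has fewer outputs ($p$) than states ($n$), autocovariance least squares (ALS) can recover the process noise covariance $Q$ only with prior information, such as known entries. Which entries suffice is a question that goes back to Mehra in 1970. This article answers it for generic system matrices and mutually uncorrelated white noises, in all dimensions and for every pattern of known entries. The covariances are identifiable if and only if, for each $k<(n-p)/2$, deleting any $k$ rows of $Q$ and the matching columns leaves at least $\binom{n-p-2k+1}{2}$ known entries on or above the diagonal. A greedy algorithm checks this in $O(n^2)$ operations. When the test fails, the algorithm returns the dimension of the ambiguity, the entries of $Q$ that remain identifiable, and the states whose Kalman error variance remains identifiable. For generic systems, counting the unknowns decides identifiability when $5p\le n+5$, and does not when $5p>n+8$ and $p\le n-3$. We also show that a constrained ALS filter built on a sufficiently accurate estimated model recovers the gain and all these identifiable quantities with a proportional error, without a rank assumption on the ALS matrix.

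## I. Introduction

The Kalman filter [1] returns a state estimate and the covariance of its error. Both depend on the noise covariances $Q$ and $R$, which usually have to be learned. Outputs do not reveal all of $Q$ unless there are as many outputs as states, so practitioners fix some entries in advance. For instance, they declare certain disturbances uncorrelated or absent. This article determines, for generic systems, which choices make the remaining entries identifiable.

### A. Related Works

Mehra [2] estimated $Q$ from innovation correlations and required that it have at most $np$ unknown entries. Odelson, Rajamani, and Rawlings [3] introduced ALS and showed by example that this count does not ensure uniqueness. The null space of the unstructured ALS problem was studied in [4], [5]. Rank conditions for structured covariances appear in [5], [6], and the total number of identifiable parameters is analyzed in [7]. Unknown inputs and unobservable systems are treated in [8], [9]. For a prescribed pattern, these works decide identifiability through the rank of a matrix built from the numerical model.

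A second line of work learns the gain directly [10], [11]. It avoids the identifiability question, but does not recover the state error covariance. Hu, Lyu, Duan, Shi, and Shi [12] estimate both the dynamics and the covariances, and obtain an ALS-based data-driven Kalman filter (ADKF). Their guarantees assume that the ALS matrix has full column rank, a property they call ALS-estimatability. Their $Q$ is unstructured, so this property cannot hold when $p<n$ (see Remark 1).

Our criterion resembles Laman's count for planar rigidity [13]. The closest algebraic work concerns products $a_ia_j$ of generic vectors, whose linear dependencies are tied to rigidity and in general are not described by such counts [14]. The noise problem leads instead to the differences $a_ia_j-b_ib_j$, and we show that a count does describe these in every dimension. The proof needs a dimension bound for sparse symmetric matrices of bounded rank. Related questions are studied in [15], [16], [17].

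### B. Motivations

A numerical rank test leaves three matters open.

1. It does not say which patterns are identifiable, or how many sensors a pattern needs, before the model is available.
2. It does not explain why some patterns fail although they have few enough unknowns.
3. It gives no structural description of what can still be trusted after a failure, in particular of which reported error variances are correct.

### C. Contributions

1. For generic $(A,C)$ and every pattern of known entries, we give a formula for the dimension of the set of indistinguishable covariances (**Theorem 1**). A greedy algorithm evaluates it (**Proposition 1**).
2. Under the same assumption, we determine exactly which entries of $Q$ and which error variances are identifiable (**Theorem 2**). We deduce where parameter counting is valid and how many generic sensors standard noise models require (**Corollaries 1–3**).
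3. We bound the error of a constrained ALS filter with estimated dynamics, without assuming ALS-estimatability (**Theorem 3**).

Section II formulates the problem. Section III presents the test, and Section IV its consequences for the filter. Section V gives examples, including one showing that genericity cannot be dropped. Section VI concludes, and the proofs are in the Appendix.

*Notations:* Let $T(m)=m(m+1)/2$ for integers $m\ge0$, and $T(m)=0$ for $m<0$. Graphs may have loops but no repeated edges. The number of edges of $H$, including loops, is $e(H)$. The degree of a vertex is the number of edges containing it, so a loop counts once. The graph $H-S$ is obtained by deleting the vertices in $S$. The matrix $E_{ii}$ has a one in position $(i,i)$ and zeros elsewhere. "Almost every" refers to Lebesgue measure.

## II. Problem Formulation

### A. System Model

Consider
$$x_{k+1}=Ax_k+Bu_k+\omega_k,\qquad y_k=Cx_k+\nu_k, \tag{1}$$
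with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^p$, and $d=n-p\ge1$. The noises are independent white Gaussian sequences with zero means and covariances $Q\succeq0$ and $R\succ0$. The initial state is Gaussian and independent of the noises, with known mean and unknown covariance $\Pi_0\succ0$.

The known entries of $Q$ are recorded by a graph $H$ on $\{1,\dots,n\}$: the pair $ij$ is an edge if $Q_{ij}$ is known. A loop is a known variance. The matrix $R$ is unknown.

**Assumption 1.** The matrix $A$ is nonsingular, $C$ has full row rank, $(A,C)$ is observable, and $(A,\sqrt Q)$ is controllable.

**Assumption 2.** The matrix $Q$ stays positive semidefinite under all sufficiently small symmetric changes of its unknown entries. This holds, for example, if $Q\succ0$.

Let $P$ be the stabilizing solution of
$$P=APA^T-APC^T(CPC^T+R)^{-1}CPA^T+Q, \tag{2}$$
and let $K=PC^T(CPC^T+R)^{-1}$ be the Kalman gain.

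### B. Data Collection

As in [3], [12], run a nominal filter with a fixed gain $K_f$ for which $\bar A=A-AK_fC$ is Schur stable. Its steady innovation autocovariances are
$$\hbar_0=C\bar PC^T+R,\qquad \hbar_j=C\bar A^{j-1}(\bar A\bar PC^T-AK_fR),\quad j\ge1, \tag{3}$$
where $\bar P=\bar A\bar P\bar A^T+Q+AK_fRK_f^TA^T$. Fix $L\ge n+1$. The ALS map
$$\Upsilon(Q,R)=(\hbar_0,\dots,\hbar_{L-1})$$
is linear, and we regard it as defined on all pairs of symmetric matrices. The system matrices are taken as known until Section IV-B.

### C. Problem of Interest

A quantity is *identifiable* if it is determined by $\Upsilon(Q,R)$ and the known entries of $Q$. Given $H$, $n$, and $p$, the objectives are to:

1. decide whether $(Q,R)$ is identifiable;
2. find the identifiable entries of $Q$ and the identifiable error variances $P_{ii}$;
3. recover these quantities from an estimated model.

## III. The Row-Deletion Test

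### A. The Ambiguity of the ALS Problem

Define the *ambiguity space*
$$\mathcal X=\{X=X^T:\ CX=0,\ (X-AXA^T)_{ij}=0\text{ for all }ij\in H\}.$$
The following description is known in substance [4], [5]. A proof is included for completeness.

**Lemma 1.** Let Assumption 1 hold.

1. The changes of $(Q,R)$ that preserve $\Upsilon$ and the known entries are exactly $(X-AXA^T,0)$ with $X\in\mathcal X$. Distinct $X$ give distinct changes.
2. Such a change preserves $K$ and replaces $P$ by $P+X$.
3. Replace also $\Pi_0$ by $\Pi_0+X$, and suppose the new covariances are positive semidefinite. Then the law of the input-output data is unchanged under every causal input policy. The error covariance of every causal state estimator, when finite, changes by $X$.

*Proof:* See Appendix A.

Thus $R$ and $K$ are always identifiable, and $Q$ is identifiable exactly when $\mathcal X=\{0\}$. The variance $P_{ii}$ is identifiable exactly when $X_{ii}=0$ throughout $\mathcal X$. Under Assumption 2, part 3 applies to all small $X\in\mathcal X$. In the Gaussian model (1), therefore, neither another estimator nor feedback during data collection can remove the ambiguity.

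**Remark 1.** If $H$ has no edges, then $\dim\mathcal X=T(d)>0$. This is why the rank assumption in [12] fails when $p<n$.

### B. The Test

For a vertex set $S$, put
$$F(S)=T(d-2|S|)-e(H-S),\qquad q=\max_S F(S). \tag{4}$$
Taking $S$ to be all vertices shows that $q\ge0$.

The factor two has a simple origin. Row $i$ of $X-AXA^T$ vanishes when the range of $X$ is orthogonal to both the $i$-th coordinate vector and the $i$-th row of $A$. A whole row can thus be hidden by giving up two of the $d$ dimensions of $\ker C$, however many of its entries are known.

**Algorithm 1 (row deletion).** Set $S_0=\emptyset$. For each integer $0\le k<d/2$, in increasing order:

1. Record $F_k=T(d-2k)-e(H-S_k)$.
2. Form $S_{k+1}$ by adding to $S_k$ any vertex of largest degree in $H-S_k$.

**Proposition 1.** We have $q=\max\{0,F_0,F_1,\dots\}$. If $q\ge1$, every maximizer of $F$ is one of the sets $S_k$. In particular, there is a maximizer $S^\star$ that contains all the others. Both $q$ and $S^\star$ are found in $O(n^2)$ operations.

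*Proof:* See Appendix B.

### C. Main Result

Call $(A,C)$ *regular* if the matrix obtained by stacking $C,CA,\dots,CA^{j-1}$ has rank $\min\{jp,n\}$ for every $j\ge1$. Almost every pair is regular, as is every observable single-output pair.

**Theorem 1.** Under Assumption 1, $\dim\mathcal X\ge q$. There is a set $\mathcal G$ containing almost every pair $(A,C)$, on which
$$\dim\mathcal X=q\qquad\text{for every pattern }H.$$
Hence, for $(A,C)\in\mathcal G$, the covariances are identifiable if and only if
$$e(H-S)\ge T(n-p-2|S|)\qquad\text{for all }S. \tag{5}$$
Moreover, if $(A_0,C_0)$ is regular and $A_0$ is nonsingular, then $(MA_0M^{-1},C_0M^{-1})\in\mathcal G$ for almost every $M$.

*Proof:* See Appendix E.

**Remark 2.** The last statement covers a fixed regular plant with nonsingular state matrix whose noise enters as $G\omega_k$, for almost every $G\in\mathbb R^{n\times g}$ with $g\le n$. Complete $G$ to a matrix $M^{-1}$, and treat the $n-g$ added noise components as known to be zero.

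The substance of Theorem 1 is that hidden rows are the only generic obstruction. This rests on the next result. Call a graph $H$ *$(d,q)$-rich*, for any integers $d$ and $q\ge0$, if
$$e(H-S)+q\ge T(d-2|S|)\qquad\text{for all }S.$$
Let $\mathcal E_H$ be the space of complex symmetric matrices that vanish outside the edges of $H$. Let $Z_s(H)$ consist of its elements of rank at most $s$.

**Proposition 2.** If $H$ is $(d,q)$-rich and $s\ge0$, then
$$\dim Z_s(H)\le e(H)+q-T(d-s).$$

*Proof:* See Appendices C and D.

## IV. Consequences for the Data-Driven Kalman Filter

### A. Identifiable Entries and Sensor Requirements

**Theorem 2.** Let Assumption 1 hold, with $(A,C)\in\mathcal G$ and $q\ge1$.

1. An unknown entry $Q_{ij}$ is identifiable if and only if $i\in S^\star$ or $j\in S^\star$.
2. The error variance $P_{ii}$ is identifiable if and only if $i\in S^\star$.

*Proof:* See Appendix F.

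In particular, if $q\ge1$ and $S^\star$ is empty, no unknown entry of $Q$ and no $P_{ii}$ is identifiable, although the optimal gain is.

Let $N_u=T(n)-e(H)$ be the number of unknown entries. Identifiability requires
$$N_u\le N_\star:=np-p(p-1)/2.$$
The next result locates the range in which this corrected form of Mehra's count is also sufficient. Assumption 1 remains in force in the three corollaries.

**Corollary 1.** If $5p\le n+5$ and $(A,C)\in\mathcal G$, then $\dim\mathcal X=\max\{0,N_u-N_\star\}$ for every pattern. If $5p>n+8$ and $p\le n-3$, there is a pattern with $N_u\le N_\star$ that is not identifiable for any system.

**Corollary 2.** Let $(A,C)\in\mathcal G$.

1. Suppose the unknown entries form a full $g\times g$ principal block. They are identifiable if and only if
$$g(g+1)/2\le N_\star\qquad\text{and}\qquad 2g\le n+p.$$
2. Suppose the unknown entries are those with $|i-j|\le\beta$, where $0\le\beta\le n-2$. They are identifiable if and only if $p\ge\beta+1$.

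Sensors that read individual states are not generic, but a common case reduces to the generic one.

**Corollary 3.** Let $C=[I_p\ \ 0]$, and suppose the entries of $Q$ joining measured to unmeasured states are known. For almost every $A$, the following hold.

1. If $2p\ge n$, then $Q$ is identifiable.
2. If $2p<n$, the rows of $Q$ and $P$ belonging to measured states are identifiable. The formula for $\dim\mathcal X$ and the conclusions of Theorem 2 hold for the unmeasured states, with $H$ restricted to them and $d$ replaced by $n-2p$.

*Proof of Corollaries 1–3:* See Appendix G.

### B. Performance with an Estimated System Model

Suppose that $\hat A$, $\hat C$, and an estimate $\hat h$ of $\Upsilon(Q,R)$ are available, for instance from the experiments of [12]. Let $\hat\Upsilon$ be the ALS map formed with $\hat A$, $\hat C$, and $K_f$. Choose
$$(\hat Q,\hat R)\in\arg\min\big\{\|\hat\Upsilon(Q',R')-\hat h\|:\ Q'\succeq0,\ R'\succeq0,\ Q'_{ij}=Q_{ij}\text{ for }ij\in H\big\}. \tag{6}$$
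Let $\hat P$ and $\hat K$ be the stabilizing Riccati solution and gain of the estimated model.

**Theorem 3.** Under Assumption 1, there are $c,\epsilon_0>0$, depending on the true model, $H$, $K_f$, and $L$, with the following property. Suppose
$$\|\hat A-A\|,\ \|\hat C-C\|,\ \|\hat h-\Upsilon(Q,R)\|\le\epsilon\le\epsilon_0.$$
Then (6) has a minimizer. For every minimizer, $\hat P$ exists and some $X\in\mathcal X$ satisfies
$$\|\hat Q-Q-(X-AXA^T)\|+\|\hat R-R\|+\|\hat P-P-X\|+\|\hat K-K\|\le c\epsilon.$$

*Proof:* See Appendix H.

**Remark 3.** The learned gain is accurate whether or not the test is passed. For $(A,C)\in\mathcal G$, all of $\hat Q$ and $\hat P$ is accurate when $q=0$. When $q\ge1$, the quantities listed in Theorem 2 are accurate. The constant $c$ is not uniform over systems.

## V. Examples

The examples are exact consequences of the results above. The first two assume $(A,C)\in\mathcal G$.

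### A. Two Patterns with the Same Number of Unknowns

Take $n=6$ and $p=3$, so that $d=3$ and $N_\star=15$. A pentadiagonal $Q$ has 15 unknown entries and is identifiable by Corollary 2.

Now suppose the sixth row of $Q$ is known and everything else is unknown. Again there are 15 unknowns, but $F_0=0$ and $F_1=1$. Hence $q=1$ and $S^\star=\{6\}$. None of the 15 entries is identifiable, and $P_{66}$ is the only identifiable error variance. Learning any one further entry makes $Q$ identifiable.

### B. Partial Identifiability

Take $n=7$ and $p=4$. Suppose the only prior information is that the first noise component is uncorrelated with the other six. Then $q=1$ and $S^\star=\{1\}$. Of the 22 unknown entries, exactly $Q_{11}$ is identifiable. The filter can determine its error variance for the first state and for no other.

### C. A Nongeneric System

Let $A=\operatorname{diag}(\lambda_i)$ with $\lambda_i\lambda_j\ne1$ for all $i,j$. Then $X-AXA^T$ has the same zero pattern as $X$.

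Take $p=2$ and $n\ge5$, and let the unknown entries be the diagonal together with $Q_{12},Q_{13},Q_{23}$. Some nonzero $\xi\in\ker C$ is supported on the first three coordinates, and $\xi\xi^T\in\mathcal X$. This pattern is therefore not identifiable for any such $A$. By Corollary 1, it is identifiable for generic $(A,C)$.

## VI. Conclusion

For generic linear systems with mutually uncorrelated white noises, the identifiability of a partially known process noise covariance is decided by deleting rows and counting the known entries that remain. The same computation gives the dimension of the ambiguity, the identifiable entries, and the states whose error variance can be learned. The results do not cover general linear relations among the entries of $Q$ or correlated process and measurement noises. For nongeneric dynamics, condition (5) is necessary but need not be sufficient.

## VII. Appendix

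We use three standard facts about complex varieties [18]: the theorem on the dimension of fibers; a hyperplane through the origin lowers the dimension of a closed cone by at most one; and the totally isotropic $t$-dimensional subspaces of a nondegenerate symmetric form on $\mathbb C^\rho$ form a variety of dimension $t(\rho-t)-T(t)$, for $2t\le\rho$.

### A. Proof of Lemma 1

Suppose $\Upsilon(\Delta Q,\Delta R)=0$, and let $X$ solve
$$X=\bar AX\bar A^T+\Delta Q+AK_f\Delta RK_f^TA^T.$$
By (3), $CXC^T+\Delta R=0$. Since $(\bar A,C)$ is observable and $L\ge n+1$, we also have $\bar AXC^T=AK_f\Delta R$. Together these give $AXC^T=0$. Hence $CX=0$, $\Delta R=0$, and $\Delta Q=X-AXA^T$.

Conversely, $CX=0$ implies $\bar AX\bar A^T=AXA^T$. The change $(X-AXA^T,0)$ then replaces $\bar P$ by $\bar P+X$ and preserves (3). Stability of $\bar A$ shows that $X$ is determined by this change. This proves part 1.

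Since $(P+X)C^T=PC^T$, the matrix $P+X$ solves (2) for the new $Q$, with the same gain. It is therefore the stabilizing solution, which proves part 2.

The same calculation applies to the time-varying Riccati recursion started at $\Pi_0+X$. All gains and innovation covariances are unchanged, and all conditional state covariances change by $X$. Thus the conditional law of each output given the past is unchanged, as is the conditional mean of the state. The error covariance of an estimator is the conditional state covariance plus the second moment of its deviation from that mean. Part 3 follows. ∎

### B. Proof of Proposition 1

If $q=0$, every $F_k$ is nonpositive and the formula holds. Suppose $q\ge1$. Let $S$ be a maximizer, and put $m=d-2|S|\ge1$. Take a proper subset $S'\subset S$, with $b=|S\setminus S'|$.

Since $F(S')\le F(S)$, at least
$$T(m+2b)-T(m)=b(2m+2b+1)$$
edges of $H-S'$ meet $S\setminus S'$. Some vertex of $S\setminus S'$ therefore has degree at least $2m+2b+1$ in $H-S'$.

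If $u\notin S$, then $F(S\cup\{u\})\le F(S)$ bounds its degree in $H-S$ by $2m-1$. Its degree in $H-S'$ is at most $2m-1+b$. Hence every vertex of largest degree in $H-S'$ belongs to $S$. Induction gives $S=S_{|S|}$. Each deletion and degree update takes $O(n)$ operations. ∎

### C. Two Lemmas on Rich Graphs

The *weight* of an edge $ij$ is $\deg i+\deg j$, also when $i=j$.

**Lemma 2.** Let $H$ be $(m,q)$-rich with $m\ge2$, and put $\sigma=e(H)+q-T(m)$. Suppose its smallest edge weight is $2m+x$ with $x\ge1$. Let $\delta$ be its smallest positive degree.

1. If $\delta=1$, then $\sigma\ge x$, and some vertex has degree at least $2m+x-1$.
2. If $\delta\ge2$, then $\sigma\ge2x-1$.

*Proof:* Let $N$ be the set of neighbors of a vertex of degree $\delta$. A vertex with a loop counts as its own neighbor. Each of the $\delta$ vertices in $N$ has degree at least $2m+x-\delta$. Thus at least $\delta(2m+x-\delta)-\binom\delta2$ edges meet $N$. Richness applied to $N$ gives $\sigma\ge\delta x+\gamma$, where
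$$\gamma=2m\delta-\delta^2-\binom\delta2-T(m)+T(m-2\delta).$$
Expanding,
$$\gamma=\begin{cases}\binom\delta2,&2\delta\le m,\\[2pt] \tfrac12(m-\delta)(3\delta-m-1),&2\delta>m.\end{cases}$$
So $\gamma\ge0$ for $\delta\le m$, which proves both claims in that range.

If $\delta=m+t$ with $t\ge1$, then $2m+x\ge2\delta$ gives $x\ge2t$. Therefore
$$\sigma-2x\ge2t(m+t-2)-\tfrac t2(2m+3t-1)=\tfrac t2(2m+t-7)\ge\tfrac{t(t-3)}2\ge-1.\qquad∎$$

A *pivot* is the vertex set $J$ of either a loop, or a non-loop edge with at least one loopless endpoint. Thus $|J|\in\{1,2\}$.

**Lemma 3.** Let $H$ be $(d,q)$-rich, with $d\ge2$ and at least one edge. There is a pivot $J$ such that $H-J$ is $(d-|J|,q)$-rich.

*Proof:* Write
$$m(S)=d-2|S|,\qquad \sigma(S)=e(H-S)+q-T(m(S))\ge0.$$
Let $\mathcal D$ be the family of sets with $m(S)\ge2$ and $e(H-S)\ge1$. It contains $\emptyset$ and is closed under taking subsets. On $\mathcal D$ define
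$$f(S)=e(H-S)+q-T(m(S)-2)=\sigma(S)+2m(S)-1.$$

*Choice of the pivot.* Let $U$ minimize $f$ on $\mathcal D$, and put $m_1=m(U)$. Choose an edge $ij$ of smallest weight $\mu$ in $H-U$, preferring a loop in case of a tie. Then $J=\{i,j\}$ is a pivot. Indeed, if $i\ne j$ and both had loops, one of those loops would have weight at most $\mu$.

Suppose the conclusion fails. Then some $S$ disjoint from $J$ satisfies
$$e(H-S-J)+q<T(r),\qquad r=m-|J|,\quad m=m(S). \tag{7}$$
In particular, $r\ge1$ and $S\in\mathcal D$. Put
$$I=S\cap U,\qquad a=|S\setminus U|,\qquad b=|U\setminus S|.$$
Then $m(I)=m+2a=m_1+2b$ and $m(S\cup U)=m-2b$. The inequality $f(I)\ge f(U)$ has the two equivalent forms
$$e(H-I)-e(H-U)\ge b(m+2a+m_1-3),\qquad \sigma(I)\ge\sigma(U)-4b. \tag{8}$$

*Case 1: $m-2b\le1$.* Since $m_1=m-2b+2a\ge2$, we have $a\ge1$. The first inequality in (8) counts the edges of $H-I$ that meet $U\setminus S$. At most $b(a+|J|)$ of these also meet $(S\setminus U)\cup J$. Hence
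$$e(H-S-J)\ge b(r+a+m_1-3).$$
If $2b\ge m$, the right side is at least $mr/2\ge T(r)$. If $2b=m-1$, then $m_1\ge3$, and it is at least $(m-1)(r+1)/2\ge T(r)$. Both contradict (7).

*Case 2: $m-2b\ge2$.* The edge $ij$ avoids $S\cup U$, so $S\cup U\in\mathcal D$. At most $ab$ edges join $S\setminus U$ to $U\setminus S$. Also, for $y\ge0$,
$$T(y+2a+2b)+T(y)-T(y+2a)-T(y+2b)=4ab.$$
It follows that
$$f(S)+f(U)\ge f(I)+f(S\cup U)+3ab.$$
Minimality of $U$ now gives $f(S)\ge f(I)$.

Let $\mu'\le\mu+2b$ be the weight of $ij$ in $H-S$. If $|J|=2$, exactly $\mu'-1$ edges of $H-S$ meet $J$, and (7) gives $\mu'\ge f(S)+2$. If $|J|=1$, exactly $\mu'/2$ do, and (7) gives $\mu'/2\ge\sigma(S)+m+1$. Again $\mu'\ge f(S)+2$. With $x=\mu-2m_1$, we conclude that
$$x\ge\sigma(I)+2b+1. \tag{9}$$
By (8), (9), and $\sigma(I)\ge0$, we have $2x\ge\sigma(U)+2$.

The graph $H-U$ is $(m_1,q)$-rich, and Lemma 2 applies to it. Its second alternative has just been excluded. Therefore $\sigma(U)\ge x$, and $H-U$ has a vertex $v$ of degree $\Delta\ge2m_1+x-1$.

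For $u\in U$, let $t_u$ be the degree of $u$ in $H-(U\setminus\{u\})$. Comparing $f$ at $U\setminus\{u\}$ and $U$ gives $t_u\ge2m_1-1\ge3$. Hence $U'=(U\setminus\{u\})\cup\{v\}$ belongs to $\mathcal D$. Since
$$e(H-U')\le e(H-U)+t_u-\Delta,$$
minimality of $U$ gives $t_u\ge\Delta$.

The edges counted by different $t_u$ are distinct. Summing over $u\in U\setminus S$ yields
$$\sigma(I)\ge\sigma(U)+b\Delta-b(2m_1+2b+1)\ge x+b(x-2b-2)\ge x-b,$$
where the last step uses $x\ge2b+1$. Substituting in (9) gives $x\ge x+b+1$, a contradiction. ∎

### D. Proof of Proposition 2

We use induction on $e(H)$, for all $d,q,s$ together. If $s=0$ or $H$ has no edges, the dimension is zero, and the claim follows from $e(H)+q\ge T(d)$. If $s\ge d$, the claim follows from $\dim\mathcal E_H=e(H)$. Assume $1\le s<d$, and let $Z$ be an irreducible component of $Z_s(H)$.

Suppose some edge coordinate vanishes identically on $Z$. Deleting that edge gives a $(d,q+1)$-rich graph $H'$ with $Z\subseteq Z_s(H')$. The induction hypothesis gives the bound.

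Otherwise, take the pivot $J$ of Lemma 3. For $\Omega\in\mathcal E_H$, the determinant of the principal block $\Omega_{JJ}$ is $\Omega_{ii}$ or $-\Omega_{ij}^2$. It is therefore nonzero on a dense open subset $Z^\circ$ of $Z$. In particular, $s'=s-|J|\ge0$.

Project $Z^\circ$ onto the $e(H)-e(H-J)$ coordinates that meet $J$. By the Schur complement formula, each fiber embeds in a set
$$\mathcal F=\{\Omega'\in\mathcal E_{H-J}:\ \operatorname{rank}(\Omega'-M)\le s'\},$$
where $M$ is constant on the fiber.

If $\mathcal F$ is nonempty, the closed cone $\{(\Omega',t):\operatorname{rank}(\Omega'-tM)\le s'\}$ in $\mathcal E_{H-J}\times\mathbb C$ has dimension at least $\dim\mathcal F+1$. Its section by $t=0$ is $Z_{s'}(H-J)$. Hence $\dim\mathcal F\le\dim Z_{s'}(H-J)$.

The graph $H-J$ is $(d-|J|,q)$-rich, so induction gives
$$\dim Z\le e(H)-e(H-J)+\big[e(H-J)+q-T(d-s)\big].\qquad∎$$

### E. Proof of Theorem 1

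*Step 1: Parametrization.* Let the columns of $V\in\mathbb R^{n\times d}$ be a basis of $\ker C$, and put $W=AV$. Writing $X=V\Sigma V^T$ identifies $\mathcal X$ with
$$\{\Sigma=\Sigma^T:\ (V\Sigma V^T-W\Sigma W^T)_{ij}=0\text{ for }ij\in H\}. \tag{10}$$
We first study (10) for arbitrary $V,W\in\mathbb C^{n\times d}$. Under the trace pairing, it is the annihilator of the image of
$$\Phi:\mathcal E_H\to\mathrm{Sym}_d,\qquad \Phi(\Omega)=V^T\Omega V-W^T\Omega W.$$
Its dimension is thus $T(d)-\operatorname{rank}\Phi$.

*Step 2: Lower bound.* Fix $S$. The symmetric matrices $\Sigma$ that annihilate the rows of $V$ and $W$ indexed by $S$ form a space of dimension at least $T(d-2|S|)$. They satisfy every equation in (10) that meets $S$. Imposing the other $e(H-S)$ equations leaves dimension at least $F(S)$. Hence (10) has dimension at least $q$ for all $V,W$. Equivalently,
$$\dim\ker\Phi\ge\kappa:=e(H)+q-T(d). \tag{11}$$

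*Step 3: An isotropy estimate.* Put
$$\phi(s)=T(d)-T(d-s)=\sum_{j=1}^d\min\{j,s\}.$$
Let $\Theta$ be a symmetric $2n\times2n$ matrix of rank $\rho$, and let $s=\lceil\rho/2\rceil$. We claim that
$$\operatorname{codim}\{Y\in\mathbb C^{2n\times d}:Y^T\Theta Y=0\}\ge\phi(s). \tag{12}$$
Factoring out $\ker\Theta$, we may take $Y\in\mathbb C^{\rho\times d}$ and $\Theta$ nondegenerate. The columns of $Y$ span a totally isotropic space of some dimension $t\le\min\{d,\rho/2\}$. For fixed $t$, such matrices form a set of dimension $t(\rho-t)-T(t)+td$. Since $\rho-t\ge s$, its codimension is
$$(\rho-t)(d-t)+T(t)\ge s(d-t)+T(t)\ge\phi(s).$$

*Step 4: Upper bound.* We count the dimension of the incidence variety
$$\mathcal I=\{(\Omega,V,W):\ \Omega\in\mathcal E_H,\ V^T\Omega V=W^T\Omega W\}.$$
By (4), $H$ is $(d,q)$-rich. Proposition 2 shows that the matrices $\Omega$ of rank $s$ form a set of dimension at most $\kappa+\phi(s)$. For each such $\Omega$, apply (12) with $\Theta=\operatorname{diag}(\Omega,-\Omega)$. The pairs $(V,W)$ above $\Omega$ have dimension at most $2nd-\phi(s)$.

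Hence $\dim\mathcal I\le2nd+\kappa$. The fiber above $(V,W)$ is $\ker\Phi$, so equality holds in (11) for generic $(V,W)$. For these pairs, (10) has dimension $q$.

*Step 5: Return to the system.* Call $(V,W)$ *good* if, for every $H$ and $i$, both $\Phi$ and
$$\Phi_i(\Omega,t)=\Phi(\Omega)-tV^TE_{ii}V$$
have their largest possible rank. The maps $\Phi_i$ are needed in Appendix F. Goodness is a nonempty Zariski-open condition defined by real polynomials, so almost every real pair is good. It is invariant under $(V,W)\mapsto(VD,WD)$ for invertible $D$.

Let $\mathcal G$ consist of the observable pairs with $A$ nonsingular, $C$ of full row rank, and $(V,AV)$ good. Write $C=[C_1\ C_2]$ with $C_1$ invertible, and take
$$V=\begin{bmatrix}-C_1^{-1}C_2\\ I_d\end{bmatrix}.$$
Up to the factor $D$, almost every real $(V,W)$ arises in this way. The entries of $(V,AV)$ are rational in $(A,C)$. Ranks that are maximal at one point are therefore maximal almost everywhere, and $\mathcal G$ contains almost every pair.

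Finally, let $(A_0,C_0)$ be regular with $A_0$ nonsingular, and choose a regular pair $(A_1,C_1')\in\mathcal G$. They have the same observability indices. By Brunovský's classification [19], there are invertible $M_1,D_1$ and a matrix $L_1$ with
$$A_1=M_1(A_0+L_1C_0)M_1^{-1},\qquad C_1'=D_1C_0M_1^{-1}.$$
If $V_0$ spans $\ker C_0$, it follows that $(M_1V_0,M_1A_0V_0)$ is good. Hence $(MV_0,MA_0V_0)$ is good for almost every $M$, which is the last assertion. ∎

### F. Proof of Theorem 2

*Identifiable quantities.* Apply Step 2 of Appendix E with $S=S^\star$. The subspace constructed there has dimension at least $q$, so it is all of (10). Thus $X$ and $AXA^T$ have zero rows on $S^\star$ for every $X\in\mathcal X$. This proves both "if" statements.

*The other entries of $Q$.* Let $Q_{ij}$ be unknown, with $i,j\notin S^\star$. Every maximizer of $F$ lies in $S^\star$, so adding the edge $ij$ lowers $q$ by one. By Theorem 1, it also lowers $\dim\mathcal X$. Hence $Q_{ij}$ is not identifiable.

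*The other error variances.* Fix $i\notin S^\star$. Since $X_{ii}=\operatorname{tr}(\Sigma V^TE_{ii}V)$, the variance $P_{ii}$ is identifiable exactly when $V^TE_{ii}V\in\operatorname{im}\Phi$. Suppose this holds at one good pair. Then $\Phi_i$ and $\Phi$ have the same maximal rank, so it holds at every good pair. By (11), the variety
$$\mathcal I_i=\{(\Omega,V,W):\ \Omega\in\mathcal E_H,\ V^T(\Omega-E_{ii})V=W^T\Omega W\}$$
then has dimension at least $2nd+\kappa$. We show that its dimension is smaller.

The ranks of $\Omega$ and $\Omega-E_{ii}$ differ by at most one. Let $Y_s$ be the set of $\Omega\in\mathcal E_H$ for which the larger rank is $s$. Necessarily $s\ge1$. By (12), the fibers of $\mathcal I_i$ above $Y_s$ have dimension at most $2nd-\phi(s)$. It suffices to prove
$$\dim Y_s\le\kappa+\phi(s)-1=e(H)+q-1-T(d-s). \tag{13}$$
For $s\ge d$, this follows from $q\ge1$.

Let $s<d$ and $\Omega\in Y_s$. Delete row and column $i$ to obtain $\Omega'$, and let $\xi$ be column $i$ without its diagonal entry. There are two cases.

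If $\xi\notin\operatorname{im}\Omega'$, then $\operatorname{rank}\Omega'=s-2$. No maximizer of $F$ contains $i$, so $H-\{i\}$ is $(d-2,q-1)$-rich. By Proposition 2, these matrices $\Omega$ form a set of dimension at most
$$\deg i+\dim Z_{s-2}(H-\{i\})\le e(H)+q-1-T(d-s).$$

If $\xi\in\operatorname{im}\Omega'$, then $\Omega+tE_{ii}$ has rank $\operatorname{rank}\Omega'+1$ for all but one value of $t$. At that value its rank is $\operatorname{rank}\Omega'$, which must equal $s-1$. Thus
$$\Omega\in Z_{s-1}(H^+)+\mathbb CE_{ii},$$
where $H^+$ is $H$ with the loop at $i$ added if it is absent. If the loop is added, $H^+$ is $(d,q-1)$-rich because $i\notin S^\star$. In either case, Proposition 2 bounds the dimension of this set by
$$e(H)+q-T(d-s+1)+1\le e(H)+q-1-T(d-s),$$
since $d-s\ge1$. This proves (13). ∎

### G. Proofs of Corollaries 1–3

*Corollary 1.* For $0\le k<d/2$, put $\psi(k)=T(n-k)-T(d-2k)$. Then $\psi(0)=N_\star$ and
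$$\psi(k)-\psi(0)=\tfrac k2(2n-4p+1-3k). \tag{14}$$
If $|S|=k$, then $F(S)$ equals the number of unknown entries avoiding $S$, minus $\psi(k)$. Sets with $|S|\ge d/2$ have $F(S)\le0$.

If $5p\le n+5$, then (14) is nonnegative for all $k\le(d-1)/2$. Thus $F(S)\le N_u-N_\star=F(\emptyset)$ for these sets, and the first claim follows.

If $5p>n+8$ and $d\ge3$, then (14) is negative at $k=\lfloor(d-1)/2\rfloor\ge1$. Declare $\psi(k)+1\le N_\star$ entries unknown, all avoiding a fixed set of $k$ vertices. This is possible because $T(d-2k)\ge1$, and it gives $q\ge1$.

*Corollary 2.* For part 1, condition (5) with $S=\emptyset$ gives $T(g)\le N_\star$. Taking $S$ to be the complement of the block gives $2g\le n+p$.

Conversely, the quadratic polynomial defining $\psi$ is concave. Its values at $0$ and $d/2$ are $N_\star$ and $(n+p)(n+p+2)/8$. The two inequalities make both values at least $T(g)$. Hence $\psi(k)\ge T(g)=N_u$ throughout, and (5) holds.

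For part 2, $e(H)=T(n-\beta-1)$, so $p\ge\beta+1$ is necessary. After any $k$ deletions, at least $T(n-k-\beta-1)$ known entries remain. When $p\ge\beta+1$, this is at least $T(d-2k)$.

*Corollary 3.* Partition $A$ according to measured and unmeasured states. The condition $CX=0$ means $X=\operatorname{diag}(0,\Sigma)$, and then
$$X-AXA^T=\begin{bmatrix}-A_{12}\Sigma A_{12}^T&-A_{12}\Sigma A_{22}^T\\-A_{22}\Sigma A_{12}^T&\Sigma-A_{22}\Sigma A_{22}^T\end{bmatrix}.$$
For invertible $A_{22}$, the known off-diagonal block forces $A_{12}\Sigma=0$. The upper left block then vanishes too.

If $2p\ge n$, almost every $A_{12}$ is injective, so $\Sigma=0$. Otherwise, $\Sigma$ ranges over the ambiguity space of the pair $(A_{22},A_{12})$ with the restricted pattern. This pair has $n-p$ states and $p$ outputs, and lies in the corresponding set $\mathcal G$ for almost every $A$. ∎

### H. Proof of Theorem 3

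All implied constants depend only on the quantities listed in the theorem. Write $\theta=(Q,R)$. Since $\bar A$ is stable, the ALS map depends smoothly on the system matrices near $(A,C)$. Thus $\|\hat\Upsilon-\Upsilon\|=O(\epsilon)$.

Let $W_o\succ0$ be the observability Gramian of $(\bar A,C)$. For positive semidefinite $Q',R'$, the trace of the first block of $\Upsilon(Q',R')$ is at least $\operatorname{tr}(W_oQ')+\operatorname{tr}R'$. Hence, for small $\epsilon$, the map $\hat\Upsilon$ is uniformly coercive on the positive semidefinite cone. Problem (6) therefore has minimizers, and they are uniformly bounded.

Let $\hat\theta$ be one of them. Since $\theta$ is feasible with residual $O(\epsilon)$, we have $\hat\Upsilon(\hat\theta-\theta)=O(\epsilon)$. Boundedness gives $\Upsilon(\hat\theta-\theta)=O(\epsilon)$.

The difference $\hat\theta-\theta$ lies in the fixed linear space of changes that preserve the known entries. Lemma 1 gives the kernel of $\Upsilon$ on that space. Consequently,
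$$\hat\theta=\theta+(X-AXA^T,0)+O(\epsilon),$$
with $X$ in a fixed compact subset of $\mathcal X$.

For the data $(A,C,Q+X-AXA^T,R)$, equation (2) has the solution $P+X$. The derivative of that equation with respect to its solution is
$$Y\mapsto Y-A_cYA_c^T,\qquad A_c=A-AKC.$$
This map is invertible and does not depend on $X$. The implicit function theorem, applied uniformly on the compact set, gives a solution $P+X+O(\epsilon)$ for the estimated model. Its gain is $K+O(\epsilon)$, because $CX=0$. For small $\epsilon$ it is stabilizing, so it equals $\hat P$. ∎
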